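# Hilbert Bases and Knapsack Polytopes with Three Weights on Top of a Divisibility Chain

Claude

*Autonomous unpublished manuscript*

**Abstract**

For positive integers $F$ and $a_i,u_i$, $i\in N$, the bounded knapsack polytope is the convex hull of the integer solutions of

$$\sum_{i\in N}a_ix_i\le F,\qquad 0\le x_i\le u_i\quad(i\in N).$$

We describe this polytope by linear inequalities in the original variables, assuming that each of the distinct weights, except possibly the three largest, divides all larger weights. This class includes all knapsacks with three arbitrary weights. It contains both the two-weight case solved by Weismantel and the divisible case solved by Pochet and Weismantel. If only the two largest weights are exceptional, as for the weights $1,\mu,\lambda$, the bounds and two closed formulas suffice, and the formulas need no validity test. Three exceptional weights require one more family, which is given by determinants of order at most four and a local validity test. The inequalities come from empty lattice polytopes built from Hilbert basis elements. The resulting system may contain redundant inequalities.

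**Keywords:** complete description, divisible weights, empty lattice polytope, Hilbert basis, knapsack polytope

## 1 Introduction and Notation

Consider a finite set $N$ of items with positive integer weights $a_i$ and upper bounds $u_i$, and a positive integer capacity $F$. We study

$$X:=\{x\in\mathbb Z^N\mid a^Tx\le F,\ 0\le x\le u\},\qquad P:=\operatorname{conv}X .$$

The distinct weights are split into $k\ge0$ *light* weights $\mu_1<\dots<\mu_k$ and $d\ge1$ *heavy* weights $\lambda_1,\dots,\lambda_d$. Our standing assumption is

$$\mu_1\mid\mu_2\mid\dots\mid\mu_k\quad\text{and}\quad\mu_k\mid\lambda_j\ \text{ for }j=1,\dots,d. \tag{D}$$

It is void for $k=0$. No divisibility among the heavy weights is required.

For fixed $d$ and 0/1 variables, optimization over $X$ is easy. One enumerates the numbers of items of each heavy weight, takes the most profitable ones, and solves a knapsack problem with divisible weights for the remaining capacity [5]. This procedure does not tell us which inequalities describe $P$. In Theorem 4.1 we list such inequalities for $d\le3$, for any number of light weights and any upper bounds.

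Complete descriptions of knapsack polytopes are known only in special cases; see the survey [6]. Weismantel [15] treated 0/1 variables with two weights, that is, $k=0$ and $d=2$. He used six classes of inequalities, whose validity is subject to side conditions, and derived their coefficients from a Hilbert basis. He asked for extensions to general upper bounds and to the weights $1,\mu,\lambda$. Pochet and Weismantel [11] described $P$ by an inductive scheme when all weights are divisible, which is the case $d=1$. For 0/1 variables and three arbitrary weights, Köppe, Louveaux and Weismantel [8] gave an extended formulation and noted that no complete description in the original space was known. Theorem 4.1 supplies one, and it answers the two questions from [15] just mentioned.

The closest mixed integer results concern one row with $n$ nonnegative integer variables and several bounded continuous variables. Dash, Günlük and Wolsey [2] proved that the continuous variables have at most $2^n-n$ distinct nonzero coefficients in a facet, and at most one if $n=2$. For $n=2$ this reduces the convex hull to sets described by Agra and Constantino [1]. In our setting every weight may be shared by many integer variables, each with its own bound.

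Rows with few distinct weights are common in practice, as Hojny and Roy [7] observed in their study of lifted cover inequalities. A complete description accounts for all cutting planes that such a row can provide.

Section 2 collects the tools: exchange vectors, empty lattice polytopes and the value function of the light items. Section 3 introduces three families of inequalities and proves their validity. Section 4 shows that they describe $P$, and Section 5 discusses extensions. Two technical proofs are deferred to the Appendix.

We use the following notation. The items of weight $\mu_v$ form the set $M_v$, those of weight $\lambda_j$ form the set $N_j$, and $N_0:=M_1\cup\dots\cup M_k$. For $I\subseteq N$ we write $x(I):=\sum_{i\in I}x_i$, and $\chi^I$ is the incidence vector of $I$. The inequalities $0\le x\le u$ are called *trivial*. A *root* of a valid inequality is a point of $X$ that satisfies it with equality.

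For $x\in\mathbb R^N$ define $z(x)\in\mathbb R^{d+1}$ by

$$z_0(x):=F-\sum_{j=1}^d\lambda_jx(N_j),\qquad z_j(x):=x(N_j)\quad(j=1,\dots,d).$$

Thus $z_0(x)$ is the capacity left for the light items. If $x$ is integral, then $z(x)$ lies in the affine lattice

$$\Lambda:=\Big\{z\in\mathbb Z^{d+1}\ \Big|\ z_0+\sum_{j=1}^d\lambda_jz_j=F\Big\}.$$

The image of $X$ is the finite set

$$S:=\{z\in\Lambda\mid z\ge0,\ z_j\le u(N_j)\text{ for }j=1,\dots,d\}.$$

For $J\subseteq\{0,\dots,d\}$ let $\Lambda_J$ be the projection of $\Lambda$ onto the coordinates in $J$. It is an affine lattice of dimension $\min\{|J|,d\}$. Finally, $g:=\gcd(\lambda_1,\dots,\lambda_d)$, and for $d\ge2$ we put $g_j:=\gcd\{\lambda_i\mid i\ne j\}$.

**Example 1.1.** All variables in this example are binary.

(a) The polytope of

$$x_1+x_2+x_3+2(x_4+x_5)+6(x_6+x_7+x_8)+10(x_9+x_{10})\le22$$

has $k=d=2$. One of its facets is

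$$x_1+\dots+x_5+4x_6+4x_7+3x_8+6x_9+6x_{10}\le14 .$$

(b) The polytope of

$$4(x_1+x_2+x_3)+5(x_4+\dots+x_8)+7(x_9+x_{10}+x_{11})\le29$$

has $k=0$ and $d=3$. One of its facets is

$$6x_1+6x_2+4x_3+7(x_4+x_5+x_6)+6(x_7+x_8)+9(x_9+x_{10}+x_{11})\le39 .$$

Both inequalities are derived in Section 3.

## 2 Exchange Vectors and Value Functions

An *exchange vector* is a difference of two points of $\Lambda$. The exchange vectors form a lattice $L$. The *Hilbert basis* of a closed orthant $O$ with respect to $L$ consists of the nonzero vectors of $L\cap O$ that are not the sum of two nonzero vectors of $L\cap O$. It is finite [13, Theorem 16.4]. We denote by $\mathcal H$ the union of these Hilbert bases over all orthants; this is Graver's test set [4].

Hilbert bases interact with concave functions through the following elementary fact, which also underlies the optimality criterion in [10].

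**Observation 2.1.** Let $\varphi:\mathbb R\to\mathbb R$ be concave. The number

$$\varphi(t+s)+\varphi(t+s')-\varphi(t)-\varphi(t+s+s')$$

is nonnegative if $ss'\ge0$ and nonpositive if $ss'\le0$.

We first consider exchanges in the plane. For $d\ge2$ and $1\le j\le d$ we have

$$\Lambda_{\{0,j\}}=\{(r,t)\in\mathbb Z^2\mid r+\lambda_jt\equiv F\pmod{g_j}\}.$$

The differences of its points form a lattice $L_j$ of determinant $g_j$. An *exchange pair for $j$* is a basis of $L_j$ of the form

$$h=(r,t),\quad h'=(-r',t')\qquad\text{with }r,r',t,t'>0 .$$

In particular, $rt'+r't=g_j$. The subtractive Euclidean algorithm generates all exchange pairs.

**2.2 Recursive construction of the exchange pairs.**

Let $b:=\lambda_j\bmod g_j$. If $b=0$, output nothing. Otherwise output $h:=(g_j-b,1)$, $h':=(-b,1)$, and repeat the following as long as $r\ne r'$.

- If $r>r'$, replace $h$ by $h+h'$. Otherwise replace $h'$ by $h+h'$.
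- Output the new pair.

**Lemma 2.3.** Construction 2.2 terminates and outputs exactly the exchange pairs for $j$. Each vector of an exchange pair belongs to the Hilbert basis of its quadrant with respect to $L_j$.

**Proof.** The initial vectors lie in $L_j$ and have determinant $g_j$. Each step turns an exchange pair into an exchange pair and decreases $r+r'$.

For the converse we use induction on $t+t'$. Since $(-\lambda_j,1)\in L_j$, every exchange pair has $\gcd(t,t')=1$. If $t=t'$, then $t=t'=1$, $r+r'=g_j$ and $r'\equiv\lambda_j\pmod{g_j}$, so the pair is the initial one. If $t>t'$, then $(h-h',h')$ is an exchange pair whose successor is $(h,h')$. The case $t<t'$ is symmetric.

Finally, let $v\in L_j$ satisfy $0\le v\le h$ and $v\ne0,h$. The coefficient of $h$ in the expansion of $v$ in the basis $h,h'$ is $(v_1t'+v_2r')/g_j$. This number lies strictly between $0$ and $1$, which is impossible. The same argument applies to $h'$. ∎

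A finite subset $T$ of an affine lattice is a *cell* if $T$ is both the set of vertices and the set of lattice points of $\operatorname{conv}T$. We use Howe's theorem, published by Scarf [12]: *a three-dimensional cell in a three-dimensional lattice is contained in the union of two adjacent lattice planes.*

**Lemma 2.4.**

(a) A cell of dimension one consists of two consecutive lattice points. A cell of dimension two is a triangle $\{p,p+h,p+h'\}$ or a parallelogram $\{p,p+h,p+h',p+h+h'\}$, where $h,h'$ is a lattice basis of its plane. All these sets are cells.

(b) Let $d=3$. The cells of $\Lambda$ with at least six points are exactly the following sets. Choose $p,q\in\Lambda$ and $h^1,h^2$ such that $h^1,h^2,q-p$ is a basis of $L$, and choose a basis $h^3,h^4$ of $\mathbb Zh^1+\mathbb Zh^2$. Take the first $s$ points of the first row and the first $s'$ points of the second row of

$$\begin{array}{llll}p,&p+h^1,&p+h^2,&p+h^1+h^2,\\ q,&q+h^3,&q+h^4,&q+h^3+h^4,\end{array}$$

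where the *type* $(s,s')$ is $(3,3)$, $(4,2)$, $(4,3)$ or $(4,4)$.

**Proof.** (a) The listed sets are clearly cells, and dimension one is immediate. By Pick's formula, any three points of a planar cell form an affine lattice basis. Choose coordinates in which three of them are $(0,0)$, $(1,0)$, $(0,1)$. A further point $(s,t)$ then satisfies $s,t,1-s-t\in\{-1,1\}$, so it is $(1,1)$, $(1,-1)$ or $(-1,1)$. Each of these completes a parallelogram. No two of them occur together, since their midpoint is a lattice point.

(b) A cell with at least six points has dimension three by (a). Apply Howe's theorem, and then apply (a) in each of the two planes. Conversely, the union of two cells in adjacent lattice planes is a cell. ∎

The next lemma will give all our validity statements. Its proof is a minimal choice argument of the kind used by Doignon [3].

**Lemma 2.5.** Let $T$ be a cell of an affine lattice $\Gamma$, and let $\Phi$ be a concave function on $\operatorname{aff}\Gamma$ that vanishes on $T$. If $\Phi$ is positive somewhere on $\Gamma$, then $\Phi(y)>0$ for some $y\in\Gamma\setminus T$ such that $T\cup\{y\}$ is a cell.

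**Proof.** Among the points $y\in\Gamma$ with $\Phi(y)>0$, choose one for which $Q:=\operatorname{conv}(T\cup\{y\})$ contains the fewest lattice points. Since $T$ is a cell, $y\notin\operatorname{conv}T$, so $y$ is a vertex of $Q$. By concavity, $\Phi$ is positive at every convex combination of $T\cup\{y\}$ that gives $y$ positive weight.

A lattice point of $Q$ outside $T\cup\{y\}$ would be such a combination, and it would be a better choice than $y$. A point of $T$ that is not a vertex of $Q$ would also be such a combination, although $\Phi$ vanishes on $T$. Hence neither exists. ∎

We turn to the light items and assume $k\ge1$ for the rest of this section. A *list* is a nonincreasing sequence $A=(A(1),A(2),\dots)$ of nonnegative numbers with finitely many nonzero entries. We write $A[t]:=A(1)+\dots+A(t)$, with $A[0]=0$. For $v<k$ put

$$\sigma_v:=\mu_{v+1}/\mu_v,\qquad f_v:=\lfloor F/\mu_v\rfloor\bmod\sigma_v .$$

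The following recursion uses the bundling idea known from algorithms for divisible weights [5, 14].

**2.6 Recursive construction of the value function.**

Let $c\in\mathbb R_+^{N_0}$ and set $B^c_1:=(0,0,\dots)$. For $v=1,\dots,k$ do the following.

- Form the list $A^c_v$ by inserting $u_i$ copies of $c_i$ into $B^c_v$, for every $i\in M_v$.
- If $v<k$, set $B^c_{v+1}(t):=A^c_v[f_v+t\sigma_v]-A^c_v[f_v+(t-1)\sigma_v]$ for $t\ge1$.

For integers $r\ge0$ with $r\equiv F\pmod{\mu_k}$ set

$$\psi_c(r):=\sum_{v<k}A^c_v[f_v]+A^c_k\big[\lfloor r/\mu_k\rfloor\big].$$

Extend $\psi_c$ to $\mathbb R$ by interpolating linearly between these integers and continuing the first piece to the left.

Since $A^c_k$ is a list, $\psi_c$ is concave and has finitely many linear pieces. Note that $B^c_v$ depends only on the values of $c$ on $M_1\cup\dots\cup M_{v-1}$.

**Definition.** A vector $e\in\mathbb Z_+^{N_0}$ is a *chain vector* if there is an index $w$ such that

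- $e$ vanishes on $M_1\cup\dots\cup M_{w-1}$,
- $e$ is a nonzero 0/1 vector on $M_w$,
- for all $v>w$ and $i\in M_v$, the number $e_i$ is an entry of $B^e_v$.

Chain vectors are thus built one weight at a time, with a free choice of list entry for each item. There are finitely many of them. They play the role that the inductive scheme plays in [11]. The next two lemmas are proved in the Appendix.

**Lemma 2.7.** For $c\in\mathbb R_+^{N_0}$ and every integer $r\ge0$ with $r\equiv F\pmod{\mu_k}$,

$$\psi_c(r)=\max\Big\{c^Tx\ \Big|\ x\in\mathbb Z^{N_0},\ 0\le x_i\le u_i,\ \sum_{i\in N_0}a_ix_i\le r\Big\}.$$

**Lemma 2.8.** For every $c\in\mathbb R_+^{N_0}$ there are chain vectors $e^l$ and numbers $\theta_l\ge0$ such that

$$c=\sum_l\theta_le^l\qquad\text{and}\qquad\psi_c=\sum_l\theta_l\psi_{e^l}.$$

## 3 The Inequalities for $P$

In this section we turn cells into valid inequalities. The building blocks are the following pairs of a vector in $\mathbb R^N$ and a concave function of one variable.

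**Definition.** For $1\le j\le d$, the *terms of class $j$* are the pairs

$$\big(\chi^I,\ t\mapsto\min\{t,u(I)\}\big),\qquad I\subseteq N_j,$$

where $I=\emptyset$ and $I=N_j$ are allowed. The *terms of class $0$* are the pair $(0,\ r\mapsto\min\{r,0\})$ and, if $k\ge1$, the pairs $(e,\psi_e)$, where $e$ is a chain vector extended by zeros to $N$.

For a term $(e,\varphi)$ of class $j$ and a vector $z$, we write $\varphi(z)$ for $\varphi(z_j)$. Every term satisfies

$$e^Tx\le\varphi(z(x))\qquad\text{for all }x\in X. \tag{3.1}$$

For $j\ge1$ this is obvious, and it even holds for all $x$ with $0\le x\le u$. For $j=0$ it follows from Lemma 2.7, because $z_0(x)\ge0$ and, by (D), $z_0(x)\equiv F\pmod{\mu_k}$.

Take terms $(e^l,\varphi_l)$ and multipliers $\theta_l\ge0$, $l=1,\dots,m$, and put $\omega:=\sum_l\theta_l\varphi_l$. If $\alpha$ is an affine function with $\omega\le\alpha$ on $\Lambda$, then (3.1) shows that

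$$\sum_{l=1}^m\theta_l\,(e^l)^Tx\le\alpha(z(x)) \tag{3.2}$$

is valid for $P$. In each of our three families, $\alpha$ interpolates $\omega$ on a cell. The cell may contain points that correspond to no feasible solution.

**(3.3) Segment inequalities.** Choose a term $(e,\psi)$ of class $0$ and an integer $\rho\equiv F\pmod g$ with $-g\le\rho\le F$. The inequality is

$$e^Tx\le\psi(\rho)+\frac{\psi(\rho+g)-\psi(\rho)}{g}\,\big(z_0(x)-\rho\big).$$

**(3.4) Parallelogram inequalities** ($d\ge2$). Choose

- a term $(e,\psi)$ of class $0$ and a term $(\chi^I,\varphi)$ of a class $j\ge1$,
- an exchange pair $h=(r,t)$, $h'=(-r',t')$ for $j$,
- a point $p=(\rho,\tau)\in\Lambda_{\{0,j\}}$ such that one of $p$, $p+h$, $p+h'$, $p+h+h'$ is the projection of a point of $S$.

Put

$$\begin{aligned}
\kappa&:=\varphi(\tau+t)+\varphi(\tau+t')-\varphi(\tau)-\varphi(\tau+t+t'),\\
\kappa'&:=\psi(\rho)+\psi(\rho+r-r')-\psi(\rho+r)-\psi(\rho-r'),
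\end{aligned}$$

and $\omega(z_0,z_j):=\kappa\psi(z_0)+\kappa'\varphi(z_j)$. The coordinates of $(z_0(x),z_j(x))-p$ in the basis $h,h'$ are

$$\xi(x):=\frac{t'(z_0(x)-\rho)+r'(z_j(x)-\tau)}{g_j},\qquad
\xi'(x):=\frac{r(z_j(x)-\tau)-t(z_0(x)-\rho)}{g_j}.$$

The inequality is

$$\kappa\,e^Tx+\kappa'x(I)\le\omega(p)+\big(\omega(p+h)-\omega(p)\big)\xi(x)+\big(\omega(p+h')-\omega(p)\big)\xi'(x).$$

The range of $\rho$ in (3.3) and the reference to $S$ in (3.4) only make the families finite. They are not needed for validity.

**Example 3.5.** In Example 1.1(a) let $e:=\chi^{\{1,\dots,5\}}$. Then $B^e_2=(2,1,0,\dots)$, so $e$ is a chain vector. Moreover $A^e_2=(2,1,1,1,0,\dots)$, and $\psi_e$ takes the values $0,2,3,4$ at $0,2,4,6$.

For $\lambda_1=6$ and $g_1=10$, the second pair produced by 2.2 is $h=(4,1)$, $h'=(-2,2)$. With $I=\{6,7\}$ and $p=(2,0)$ we get $\kappa=\kappa'=1$, $\omega(p)=\omega(p+h')=2$ and $\omega(p+h)=5$. Inequality (3.4) reads

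$$x_1+\dots+x_7\le2+3\big(4-x(N_1)-2x(N_2)\big),$$

which is the inequality of Example 1.1(a).

To see that it defines a facet, group the items into blocks of equal weight and equal coefficient. The following sets give roots:

$$\{1,2,9,10\},\quad\{1,2,3,4,6,9\},\quad\{1,2,4,5,6,9\},\quad\{6,7,9\},\quad\{1,2,3,6,7,8\}.$$

Every block with at least two items is split by one of these sets. By symmetry, an equation satisfied by all roots is constant on each block. The five roots then determine the five block coefficients from the right-hand side.

**(3.6) Solid inequalities** ($d=3$). Choose

- a number $m\in\{3,4,5\}$ and $m$ terms $(e^l,\varphi_l)$ from at least three classes, including class $0$,
- a cell $T$ with $m+3$ points, written as in Lemma 2.4(b), such that $T-z^*\subseteq\mathcal H\cup\{0\}$ for some $z^*\in S\cap T$.

Write $h^i=\beta_{i1}h^1+\beta_{i2}h^2$ for $i=3,4$, and put $D_i\omega(z):=\omega(z+h^i)-\omega(z)$. For $\omega=\sum_l\theta_l\varphi_l$ consider the equations

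$$\begin{array}{ll}
D_3\omega(q)=\beta_{31}D_1\omega(p)+\beta_{32}D_2\omega(p),&\\
D_4\omega(q)=\beta_{41}D_1\omega(p)+\beta_{42}D_2\omega(p)&\text{if }s'\ge3,\\
D_1\omega(p+h^2)=D_1\omega(p)&\text{if }s=4,\\
D_3\omega(q+h^4)=D_3\omega(q)&\text{if }s'=4.
\end{array}$$

These are $m-1$ homogeneous linear equations in $\theta_1,\dots,\theta_m$. They state that $\omega=\alpha$ on $T$, where $\alpha$ is the affine function on $\operatorname{aff}\Lambda$ that agrees with $\omega$ at $p$, $p+h^1$, $p+h^2$ and $q$.

Let $\Delta_l$ be the determinant of the coefficient matrix with column $l$ deleted. We require the numbers $(-1)^l\Delta_l$ to be nonzero and of equal sign, and we set $\theta_l:=|\Delta_l|$. By Cramer's rule this solves the equations. The inequality is (3.2). It is included in the family if $\omega\le\alpha$ holds at the following *test points*.

- For $m=5$ there are none.
- For $m\in\{3,4\}$, test the points $z+z'-z''$ with $z,z',z''\in T$.
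- For $m=3$, also test the points $q\pm h^4+\mathbb Zh^3$, for every way of writing $T$ as a cell of type $(4,2)$.

The two lines in the last item depend only on the splitting of $T$ into four and two points, and only finitely many points on them matter. Indeed, $\omega-\alpha$ is concave and vanishes at $q$ and $q+h^3$, so it is bounded above on the line through these points. Being Lipschitz, it is bounded above on every parallel line. On such a line it is therefore constant or maximal at a breakpoint, and in the latter case it suffices to test the lattice points next to the breakpoints. For $k=0$ each of the three functions $\varphi_l$ has one breakpoint, which leaves at most six points per line.

**Example 3.7.** In Example 1.1(b) we specify points by $(z_1,z_2,z_3)$. Take

$$p=(1,5,0),\quad q=(0,3,2),\quad h^1=(1,-1,0),\quad h^2=(1,-2,1),\quad h^3=h^1+h^2,\quad h^4=h^1.$$

The resulting cell of type $(4,2)$ is

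$$T=\{(1,5,0),\ (2,4,0),\ (2,3,1),\ (3,2,1),\ (0,3,2),\ (2,0,3)\},$$

and $z^*=(2,4,0)$ has the required property. Use the term $(0,\min\{z_0,0\})$ and the terms of the sets $\{1,2\}$ and $\{4,5,6\}$. The equations are $\theta_1=3\theta_3$ and $\theta_1=\theta_2+\theta_3$. Hence $\theta=(3,2,1)$ and $\alpha(z)=39-4z_1-6z_2-9z_3$. The test is passed, and we obtain the inequality of Example 1.1(b).

The five points of $T$ other than $(2,3,1)$ give roots if the items of each weight are taken in order of increasing index. The block argument of Example 3.5 shows that the inequality defines a facet. Its coefficients are nonconstant on two of the sets $N_j$. This cannot happen in (3.3) or (3.4), so the solid inequalities cannot be omitted.

**Proposition 3.8.** The inequalities (3.3), (3.4) and (3.6) are valid for $P$.

**Proof.** Each inequality has the form (3.2) with nonnegative multipliers. For (3.4) the multipliers $\kappa,\kappa'$ are nonnegative by Observation 2.1. Hence $\Phi:=\omega-\alpha$ is concave, and we must show $\Phi\le0$ on $\Lambda$.

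For (3.3), $\Phi$ depends only on $z_0$ and vanishes at two consecutive points of $\Lambda_{\{0\}}=F+g\mathbb Z$. The claim follows from concavity.

For (3.4), $\Phi$ depends only on $(z_0,z_j)$, and

$$\omega(p+h)+\omega(p+h')-\omega(p)-\omega(p+h+h')=-\kappa\kappa'+\kappa'\kappa=0 .$$

So $\Phi$ vanishes at all four points of the parallelogram. Since $\Lambda_{\{0,j\}}$ has no cell with five points, Lemma 2.5 gives the claim.

For (3.6), suppose that the claim fails. By Lemma 2.5 there is a point $y\notin T$ with $\Phi(y)>0$ such that $T\cup\{y\}$ is a cell. This cell has at least seven points, so it has type $(4,3)$ or $(4,4)$. In particular $m\le4$. If $y$ belongs to a row with four points, then $y=z+z'-z''$ for the other three points of that row. Otherwise $T\cup\{y\}$ has type $(4,3)$ and $y$ belongs to the row with three points. Then $T$ has type $(4,2)$ with the same two planes. In the notation for $T$, the vectors $h^3$ and $y-q$ form a basis of $\mathbb Zh^3+\mathbb Zh^4$, so $y\in q\pm h^4+\mathbb Zh^3$. In both cases $y$ is a test point, a contradiction. ∎

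## 4 A Complete Description of $P$

We now show that no further inequalities are needed.

**Theorem 4.1.** Assume (D) and $d\le3$. Then $P$ is the solution set of the finite system consisting of

- the trivial inequalities,
- the segment inequalities (3.3),
- the parallelogram inequalities (3.4), if $d\ge2$,
- the solid inequalities (3.6), if $d=3$.

**Proof.** The system is valid by Proposition 3.8. Let $c\in\mathbb R^N$, let $x^*$ maximize $c^Tx$ over $X$, and put $\gamma:=c^Tx^*$ and $z^*:=z(x^*)\in S$. We show that the system implies $c^Tx\le\gamma$. Replacing the negative entries of $c$ by zero does not change $\gamma$. Since the system contains $x\ge0$, we may assume $c\ge0$.

**(1) The inequality $c^Tx\le\gamma$ has the form (3.2), with $\omega\le\alpha$ on all of $\Lambda$.**

For $j\ge1$, write the restriction of $c$ to $N_j$ as a nonnegative combination of the incidence vectors of its level sets $\{i\in N_j\mid c_i\ge\eta\}$, as in [8, Section 3]. Let $t$ be an integer with $0\le t\le u(N_j)$. If $x$ consists of the $t$ most profitable units in $N_j$, then $x(I)=\min\{t,u(I)\}$ for all these level sets $I$ simultaneously. If $k\ge1$, decompose the restriction of $c$ to $N_0$ by Lemma 2.8.

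This expresses $c$ as a nonnegative combination of the vectors of terms. Let $\omega_0$ be the same combination of their functions. By the preceding remark and Lemma 2.7, for every $z\in S$ there is an $x\in X$ with $c^Tx=\omega_0(z)$. Therefore $\omega_0\le\gamma$ on $S$.

To deal with the other lattice points, put

$$\delta(z):=-\sum_{j=0}^d\min\{z_j,0\}+\sum_{j=1}^d\big(z_j-\min\{z_j,u(N_j)\}\big).$$

Then $\delta=0$ on $S$ and $\delta\ge1$ on $\Lambda\setminus S$. Moreover $|z_j|\le u(N_j)+\delta(z)$ for $j\ge1$, and these coordinates determine $z_0$. Since $\omega_0$ is Lipschitz, there is a $K\ge0$ with $\omega_0-\gamma\le K\delta$ on $\Lambda$. Set

$$\omega(z):=\omega_0(z)+K\sum_{j=0}^d\min\{z_j,0\}+K\sum_{j=1}^d\min\{z_j,u(N_j)\},\qquad
\alpha(z):=\gamma+K\sum_{j=1}^dz_j .$$

Then $\omega\le\alpha$ on $\Lambda$. The added functions belong to terms with vectors $0$ and $\chi^{N_j}$. The quantity $K\sum_{j\ge1}x(N_j)$ thus appears on both sides of (3.2), which reduces to $c^Tx\le\gamma$. As $x^*$ is a root, (3.1) gives $\omega(z^*)=\alpha(z^*)$.

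**(2) Reduction to the facets of an auxiliary polyhedron.**

Let $\mathcal E$ be the finite set of all terms $E=(e_E,\varphi_E)$, where terms of different classes count as different. Define

$$\Pi:=\operatorname{conv}\{(z,y)\in\Lambda\times\mathbb R^{\mathcal E}\mid y_E\le\varphi_E(z)\text{ for all }E\in\mathcal E\}.$$

Each $\varphi_E$ is the minimum of finitely many rational affine functions. By Meyer's theorem [9], the convex hull of the mixed integer points of a rational polyhedron is a polyhedron. Hence $\Pi$ is a polyhedron. It has full dimension in $\operatorname{aff}\Lambda\times\mathbb R^{\mathcal E}$.

Step (1) provides an inequality $\sum_E\theta_Ey_E\le\alpha(z)$ that is valid for $\Pi$ and tight at $w^*:=(z^*,(\varphi_E(z^*))_E)$. By linear programming duality, it is a nonnegative combination of facet inequalities of $\Pi$ that are tight at $w^*$. The substitution $z=z(x)$, $y_E=e_E^Tx$ turns it into $c^Tx\le\gamma$. It therefore suffices to show that this substitution turns each such facet inequality into a consequence of our system.

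From now on, $\theta$, $\alpha$ and $\omega$ refer to one such facet. The coordinates $y_E$ can be decreased freely in $\Pi$, so the facet inequality reads

$$\sum_{l=1}^m\theta_ly_l\le\alpha(z),\qquad\theta_1,\dots,\theta_m>0,$$

for certain terms $(e^l,\varphi_l)$. Its validity means that $\omega:=\sum_l\theta_l\varphi_l\le\alpha$ on $\Lambda$, and the substitution yields (3.2).

Let $J$ be the set of classes of these $m$ terms. If $0\notin J$, then (3.1) for these terms, and hence (3.2), holds for every integer $x$ with $0\le x\le u$. In this case (3.2) follows from the trivial inequalities. So assume $0\in J$.

If an exchange vector $h$ vanishes on $J$, then $\alpha(z+sh)\ge\omega(z)$ for all $z\in\Lambda$ and $s\in\mathbb Z$. Thus $\alpha$ is constant in direction $h$. These vectors span the kernel of the projection of the linear hull of $L$ onto the coordinates in $J$, because that kernel is rational. Hence $\alpha$, like $\omega$, depends only on these coordinates. We now work in $\Lambda_J$ and keep the symbol $z^*$ for the projection of $z^*$. Put

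$$n:=\dim\Lambda_J\le|J|\le m,\qquad R:=\{z\in\Lambda_J\mid\omega(z)=\alpha(z)\}.$$

Then $z^*\in R$, and the following holds.

$(\star)$ If $\theta'\in\mathbb R^m$ and an affine function $\alpha'$ on $\operatorname{aff}\Lambda_J$ satisfy $\sum_l\theta'_l\varphi_l=\alpha'$ on $R$, then $(\theta',\alpha')$ is a multiple of $(\theta,\alpha)$.

Indeed, the facet is the convex hull of those generating points $(z,y)$ of $\Pi$ that lie on it. For each of them, $z$ projects into $R$ and $y_l=\varphi_l(z)$ for $l=1,\dots,m$. So $\sum_l\theta'_ly_l=\alpha'(z)$ holds on the whole facet, which gives $(\star)$.

**(3) The facet is determined by a cell.**

For $z\in\Lambda_J$ let $\hat z:=(1,z,\varphi_1(z),\dots,\varphi_m(z))$. These vectors lie in the linear hull of $\{1\}\times\Lambda_J\times\mathbb R^m$. That space has dimension $n+m+1$, and its linear functionals correspond to the pairs $(\theta',\alpha')$. By $(\star)$, the vectors $\hat z$, $z\in R$, span a subspace of dimension $n+m$.

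Among all sets $T\subseteq R$ with $z^*\in T$ for which $\{\hat z\mid z\in T\}$ is a basis of this subspace, choose one that minimizes the integer

$$\sum_{z\in T}\|z-z^*\|^2 .$$

Then $|T|=n+m\ge2n$, and $(\star)$ remains true with $T$ in place of $R$. Taking $\theta'=0$ shows that no nonzero affine function vanishes on $T$, so $T$ has dimension $n$. We prove two more properties.

*(a) $T$ is a cell.* Let $v\in\Lambda_J$ be a convex combination $\sum_{z\in T}\beta_zz$. Concavity gives $\varphi_l(v)\ge\sum_z\beta_z\varphi_l(z)$ for each $l$. On the other hand,

$$\omega(v)\le\alpha(v)=\sum_z\beta_z\omega(z).$$

All $\theta_l$ are positive, so equality holds throughout. Thus $v\in R$ and $\hat v=\sum_z\beta_z\hat z$.

If $v\in T$, linear independence forces the combination to be trivial. So every point of $T$ is a vertex of $\operatorname{conv}T$. If $v\notin T$, strict convexity of the squared norm yields a point $z\in T$ with $\beta_z>0$ and $\|z-z^*\|>\|v-z^*\|$. Then $z\ne z^*$, and replacing $z$ by $v$ contradicts the choice of $T$.

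*(b) For $z\in T$, the vector $z-z^*$ is not the sum of two nonzero vectors $h,h'\in\Lambda_J-\Lambda_J$ that lie in a common orthant.* Suppose that it is. Then $z\ne z^*$. Put $v:=z^*+h$ and $v':=z^*+h'$. Observation 2.1 gives $\varphi_l(v)+\varphi_l(v')\ge\varphi_l(z^*)+\varphi_l(z)$ for each $l$, whereas

$$\omega(v)+\omega(v')\le\alpha(v)+\alpha(v')=\omega(z^*)+\omega(z).$$

Again equality holds throughout. Hence $v,v'\in R$ and $\hat v+\hat v'=\hat z^*+\hat z$. One of $\hat v,\hat v'$ therefore has a nonzero coefficient at $\hat z$ in its basis expansion, and the corresponding point can replace $z$. Both $v$ and $v'$ are closer to $z^*$ than $z$ is, so this contradicts the choice of $T$.

**(4) Identification of the inequality.** We have $1\le n\le d\le3$.

*Case $n=1$.* By Lemma 2.4(a), $|T|=2$. So $m=1$ and $J=\{0\}$. Then $T=\{\rho,\rho+g\}$ with $\rho\equiv F\pmod g$, and $-g\le\rho\le F$ because $z^*\in T$. Since $\alpha$ interpolates $\omega$ on $T$, inequality (3.2) is a positive multiple of a segment inequality.

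*Case $n=2$.* Here $|T|=m+2\ge4$, so $T$ is a parallelogram and $m=2$. Hence $J=\{0,j\}$ for some $j\ge1$. Let the first term be $(e,\psi)$, of class $0$, and the second be $(\chi^I,\varphi)$, of class $j$. Write $T=\{p,p+h,p+h',p+h+h'\}$, choosing the corner $p$ so that $h_j,h'_j\ge0$.

A function $f$ agrees with an affine function on $T$ if and only if

$$\Delta f:=f(p+h)+f(p+h')-f(p)-f(p+h+h')=0 .$$

Thus $\theta_1\Delta\psi+\theta_2\Delta\varphi=0$. By $(\star)$ for $T$, neither $\Delta\psi$ nor $\Delta\varphi$ vanishes. Observation 2.1 now gives $h_j,h'_j>0$ and $\Delta\varphi>0$. Consequently $\Delta\psi<0$, and Observation 2.1 gives $h_0h'_0<0$.

After interchanging $h$ and $h'$ if necessary, they form an exchange pair for $j$. In the notation of (3.4), $\Delta\varphi=\kappa$ and $\Delta\psi=-\kappa'$. So $(\theta_1,\theta_2)$ is a positive multiple of $(\kappa,\kappa')$, and (3.2) is a positive multiple of a parallelogram inequality.

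*Case $n=3$.* Then $d=3$ and $|J|\ge3$. The projection $\Lambda\to\Lambda_J$ is an isomorphism of affine lattices, so we may regard $T$ as a cell of $\Lambda$. It has $m+3\ge6$ points. By Lemma 2.4(b) it has one of the four types, and $m\in\{3,4,5\}$. Property (b) of step (3) gives $T-z^*\subseteq\mathcal H\cup\{0\}$.

By $(\star)$ for $T$, the solution space of the $m-1$ equations in (3.6) is spanned by the positive vector $\theta$. By Cramer's rule, the signed determinants $(-1)^l\Delta_l$ form a nonzero multiple of $\theta$. The test is passed because $\omega\le\alpha$ on $\Lambda$. Hence (3.2) is a positive multiple of a solid inequality. ∎

For $d=1$, Theorem 4.1 is another form of the result of Pochet and Weismantel [11]. For the cases raised in [15] it specializes as follows.

**Corollary 4.2.** Let the items in $N_0$, $N_1$, $N_2$ have the weights $1<\mu<\lambda$, respectively, with arbitrary upper bounds. Then $P$ is described by the trivial inequalities and by (3.3) and (3.4) with

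$$e=\chi^{I_0},\qquad\psi(r)=\min\{r,u(I_0)\},\qquad I_0\subseteq N_0 .$$

In particular, the nontrivial inequalities of this description have the form

$$\theta\,x(I_0)+\theta'x(I)+\pi_1x(N_1)+\pi_2x(N_2)\le\gamma$$

with $\theta,\theta'\ge0$ and $I\subseteq N_1$ or $I\subseteq N_2$. For two arbitrary weights the same holds with $I_0=\emptyset$.

**Proof.** Apply Theorem 4.1 with $d=2$ and either $k=1$, $\mu_1=1$, or $k=0$. In the first case the chain vectors are the nonzero vectors $\chi^{I_0}$, and 2.6 gives the stated function. ∎

We close with a remark on separation. Suppose that the variables are binary and that $k=0$, or $k=1$ and $\mu_1=1$. Then the multipliers and the function $\alpha$ in (3.3), (3.4) and (3.6) depend on the chosen sets only through their classes and cardinalities. The multipliers are nonnegative. To find an inequality violated by a point $\bar x$, it therefore suffices to sort the items of each weight by nonincreasing $\bar x_i$ and to use initial segments of these orders.

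## 5 Extensions

Theorem 4.1 also covers some mixed integer rows. Suppose that $\mu_1=1$ and that some variables of weight $1$ are continuous. Once the other variables are fixed at integer values, the continuous ones range over a polytope $\{y\mid0\le y_i\le u_i,\ \sum_iy_i\le r\}$ with integer data. This polytope is integral, so the convex hull of the mixed integer set is again $P$. Negative coefficients can be removed by substituting $u_i-x_i$ for $x_i$, so (D) is needed only for the absolute values of the coefficients.

Several questions remain open. Weismantel [15] determined which of his inequalities define facets. We have not done this for our families, and they contain redundant members. Which choices of terms and cells give facets of $P$?

Steps (1) to (3) of the proof do not use $d\le3$. What is missing for four heavy weights is a counterpart of Lemma 2.4(b). Since $|T|\ge2n$, it would be enough to understand the four-dimensional cells with at least eight points. It would also be interesting to allow the exceptional weights in the middle of a divisibility chain.

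Finally, [15] asks about the fixed-charge flow set with two arc capacities. Our argument relies on concave value functions, which fixed charges do not provide, and we do not settle that question.

## Appendix

**Proof of Lemma 2.7.**

We omit the superscript $c$. Let $V_v(r)$ be the maximum in the lemma when only the items in $M_1\cup\dots\cup M_v$ may be used. We show by induction on $v$ that

$$V_v(r)=\sum_{w<v}A_w[f_w]+A_v\big[\lfloor r/\mu_v\rfloor\big]\qquad\text{for all }r\ge0\text{ with }r\equiv F\pmod{\mu_v}.$$

For $v=1$ it is optimal to take the most profitable units, which gives the formula.

Now let $r\ge0$ with $r\equiv F\pmod{\mu_{v+1}}$, and put $t:=\lfloor r/\mu_{v+1}\rfloor$. Let $C$ be the list consisting of $u_i$ copies of $c_i$ for each $i\in M_{v+1}$, followed by zeros. Reserving room for $s$ units of weight $\mu_{v+1}$, we obtain

$$V_{v+1}(r)=\max_{0\le s\le t}\big(C[s]+V_v(r-s\mu_{v+1})\big).$$

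Here $r-s\mu_{v+1}\equiv F\pmod{\mu_v}$ and $\lfloor(r-s\mu_{v+1})/\mu_v\rfloor=f_v+(t-s)\sigma_v$. By the induction hypothesis and the definition of $B_{v+1}$,

$$V_{v+1}(r)=\sum_{w\le v}A_w[f_w]+\max_{0\le s\le t}\big(C[s]+B_{v+1}[t-s]\big).$$

The last maximum is the sum of the $t$ largest entries of $C$ and $B_{v+1}$ together, which is $A_{v+1}[t]$. ∎

**Proof of Lemma 2.8.**

The function $\psi_c$ depends linearly on the lists $A^c_1,\dots,A^c_k$. It therefore suffices to find a nonnegative combination of chain vectors with

$$c=\sum_l\theta_le^l\qquad\text{and}\qquad A^c_v=\sum_l\theta_lA^{e^l}_v\quad(v=1,\dots,k).$$

We use induction on $k$. Start from such a representation of the restriction of $c$ to $M_1\cup\dots\cup M_{k-1}$, which is empty if $k=1$. Put $B:=B^c_k$ and $B^l:=B^{e^l}_k$. Then $B=\sum_l\theta_lB^l$.

Extend $B$ to $[1,\infty)$ by linear interpolation. The extension is continuous and takes every value in $[0,B(1)]$. For $i\in M_k$ let $s_i\ge1$ be the least number with

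$$B(s_i)=\min\{c_i,B(1)\}.$$

For $\zeta\in[0,1)$ extend $e^l$ to a vector $e^{l,\zeta}$ on $N_0$ by

$$e^{l,\zeta}_i:=B^l(\lfloor s_i+\zeta\rfloor)\qquad(i\in M_k).$$

This is a chain vector. For $\eta\ge B(1)$ let $b^\eta$ be the incidence vector of $\{i\in M_k\mid c_i>\eta\}$. It is a chain vector or zero. Since $\int_0^1B(\lfloor s+\zeta\rfloor)\,d\zeta=B(s)$ for all $s\ge1$, we have

$$c=\sum_l\theta_l\int_0^1e^{l,\zeta}\,d\zeta+\int_{B(1)}^\infty b^\eta\,d\eta. \tag{A}$$

The integrands are step functions with finitely many steps, and $b^\eta=0$ for large $\eta$. So (A) is a finite nonnegative combination of chain vectors. For $v<k$ the lists $A_v$ combine in the same way, by the induction hypothesis and because the lists $A_v$ of $b^\eta$ vanish.

It remains to treat $A_k$. For any vector, the entries of $A_k$ are values attached to two kinds of objects: the indices $t=1,2,\dots$ of its list $B_k$, and the $u_i$ copies of each item $i\in M_k$. Object by object, the values for $c$ are the combination (A) of the values for the vectors $e^{l,\zeta}$ and $b^\eta$. We show that one order of the objects sorts all these values.

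Give the index $t$ the position $t$, and give each copy of item $i$ the position $s_i$. Order the objects by increasing position. Among objects of equal position, put the item copies first, in order of nonincreasing $c_i$.

For $e^{l,\zeta}$, an object at position $s$ has the value $B^l(\lfloor s+\zeta\rfloor)$, so the values are nonincreasing in this order. For $b^\eta$, the objects of value $1$ are the copies of the items with $c_i>\eta\ge B(1)$. They have position $1$ and form an initial segment, and all other values are $0$. By (A), the values for $c$ are nonincreasing as well.

All the lists $A_k$ involved are thus obtained by reading the objects in the same order. Hence they combine as in (A), which completes the induction. ∎
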